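\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,stmaryrd}
\usepackage{algorithm,algpseudocode}

\newcommand{\St}{{\rm St}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\dbra}[1]{\llbracket #1\rrbracket}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A Short Convergence Proof for ALCP]{A Short Convergence Proof for\\ Adaptive Localized Cayley Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Kume and Yamada on the convergence of the adaptive localized Cayley parametrization strategy over the Stiefel manifold.
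This strategy runs a Euclidean line-search method in Cayley coordinates, and restarts it with a new center point whenever the coordinates become large.
The original proof combines a uniform spectral-norm bound on the coordinates with a summation over all center points.
We show that neither is needed.
The decrease of the cost per step tends to zero, so gradients that stay away from zero eventually rule out restarts.
From then on, the restart test itself bounds the coordinates.
The proof takes a few lines, invokes no lemma, and gives the theorem in full.
\end{abstract}

\maketitle

\section{Introduction}
For positive integers $p\leq N$, the $N\times p$ real matrices with orthonormal columns form the Stiefel manifold
$\St(p,N):=\{\bm{U}\in\mathbb{R}^{N\times p}\mid \bm{U}^{\TT}\bm{U}=\bm{I}_{p}\}$,
which is a compact set.
This paper concerns an algorithm for the following problem.

\begin{problem}\label{problem:origin}
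Given a differentiable function $f:\mathbb{R}^{N\times p}\to\mathbb{R}$,
\[
\text{minimize } f(\bm{U}) \text{ subject to } \bm{U}\in\St(p,N).
\]
\end{problem}

Eigenvalue problems and joint diagonalization are typical instances~\cite{AMS08}.
The problem is nonconvex, and algorithms for it usually aim at stationary points.

A {\it Cayley parametrization}~\cite{YE03,KY24a} removes the constraint by passing to a function $f\circ\Phi_{\bm{S}}^{-1}$ on a vector space.
Here $\Phi_{\bm{S}}$ is a chart of $\St(p,N)$ determined by an orthogonal matrix $\bm{S}$, the {\it center point}.
Progress can be slow far from the origin of this chart.
The {\it Adaptive Localized Cayley Parametrization (ALCP) strategy} of Kume and Yamada~\cite{KY23} therefore recomputes the center point, and restarts the Euclidean algorithm, whenever the coordinates exceed a threshold.
It is closely related to the {\it dynamic trivializations} of Lezcano-Casado~\cite{Lez19}.

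The main theorem of~\cite{KY23}, Theorem~3.9 there, states that the gradient norms have limit inferior zero whenever the Euclidean algorithms belong to a class called Type~A.
Its proof has two parts.
For infinitely many center points, it sums Armijo inequalities over the center points and rearranges the sum to bound it.
For finitely many, it invokes a boundedness lemma, which rests on two spectral-norm estimates.
This suggests a question:
\begin{quote}
{\it How much of this analysis does the theorem require?}
\end{quote}
We show that the summation, the lemma and both estimates can all be omitted (Theorem~\ref{theorem:main}).
Beyond the hypotheses, we use only that $f$ is bounded on $\St(p,N)$ and that a bounded monotone sequence converges.

The tools that remain are classical.
Comparing an Armijo inequality with a vanishing decrease of the cost is standard in line-search analysis~\cite{Ber99,AMS08}.
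Restarts act as {\it spacer steps} in the sense of~\cite{Zan69,LY08}, and they already play this role in~\cite{KY23}.
Our contribution is to show that nothing else is needed.
Section~\ref{sec:comparison} compares the proof with the original one and with a related argument of Tian, Hu, Yao and Li~\cite{THYL26}.

\medskip
\noindent\textbf{Notation}
We write $\mathbb{N}_{0}:=\{0,1,2,\dots\}$ and ${\rm O}(N):=\St(N,N)$.
The identity matrices of sizes $p$ and $N$ are $\bm{I}_{p}$ and $\bm{I}$, and $\bm{I}_{N\times p}$ consists of the first $p$ columns of $\bm{I}$.
The subscripts ${\rm up}$, ${\rm lo}$ and ${\rm le}$ select the first $p$ rows, the remaining rows, and the first $p$ columns of a matrix.
For $\bm{V}\in\mathbb{R}^{N\times N}$, $\dbra{\bm{V}}_{11}$ is the upper left $p\times p$ block and $\dbra{\bm{V}}_{21}$ is the block below it.
Gradients refer to the inner product $\inprod{\bm{X}}{\bm{Y}}:={\rm Tr}(\bm{X}^{\TT}\bm{Y})$, whose norm is $\|\cdot\|_{F}$.
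The spectral norm is $\|\cdot\|_{2}$.

\section{Preliminaries}
This section only sets up the objects that appear in the theorem.

\subsection{Generalized Cayley transform}\label{sec:Cayley}
Consider the vector space
\[
Q_{N,p}:=\left\{\begin{bmatrix}\bm{A}&-\bm{B}^{\TT}\\ \bm{B}&\bm{0}\end{bmatrix}
\;\middle|\; \bm{A}=-\bm{A}^{\TT}\in\mathbb{R}^{p\times p},\ \bm{B}\in\mathbb{R}^{(N-p)\times p}\right\}.
\]
For $\bm{S}\in{\rm O}(N)$, let
$E_{N,p}(\bm{S}):=\{\bm{U}\in\St(p,N)\mid\det(\bm{I}_{p}+\bm{S}_{\rm le}^{\TT}\bm{U})=0\}$.
The generalized Cayley transform~\cite{KY24a} is the bijection
$\Phi_{\bm{S}}:\St(p,N)\setminus E_{N,p}(\bm{S})\to Q_{N,p}$
whose inverse is the smooth map
\begin{equation}\label{eq:Cayley}
\Phi_{\bm{S}}^{-1}(\bm{V})=\bm{S}(\bm{I}-\bm{V})(\bm{I}+\bm{V})^{-1}\bm{I}_{N\times p}.
\end{equation}
To $\bm{U}\in\St(p,N)$ we assign the center point
$\mathcal{C}(\bm{U}):={\rm diag}(\bm{Q}_{1}\bm{Q}_{2}^{\TT},\bm{I}_{N-p})$,
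where $\bm{U}_{\rm up}=\bm{Q}_{1}\bm{\Sigma}\bm{Q}_{2}^{\TT}$ is any singular value decomposition.
For completeness, Appendix~\ref{appendix} checks that $\Phi_{\bm{S}}$ and $\Phi_{\mathcal{C}(\bm{U})}(\bm{U})$ are well defined.

\subsection{Adaptive localized Cayley parametrization strategy}
Algorithm~\ref{alg:ALCP} is the ALCP strategy~\cite[Algorithm~2]{KY23} with line-search updates and with the {\it alarming condition}
\begin{equation}\label{eq:alarm}
\|\dbra{\widetilde{\bm{V}}_{n+1}}_{11}\|_{2}+\|\dbra{\widetilde{\bm{V}}_{n+1}}_{21}\|_{2}>T.
\end{equation}
The stepsizes $\gamma_{n}>0$ and the directions $\bm{D}_{n}\in Q_{N,p}$ come from a Euclidean algorithm.
That algorithm may use its history since the latest restart, and may be exchanged for another at each restart.

\begin{algorithm}[ht]
\caption{ALCP strategy of Kume and Yamada}\label{alg:ALCP}
\begin{algorithmic}[1]
\Require $\bm{U}_{0}\in\St(p,N)$, $T>0$
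\State $\bm{S}_{0}\gets\mathcal{C}(\bm{U}_{0})$, \ $\bm{V}_{0}\gets\Phi_{\bm{S}_{0}}(\bm{U}_{0})$
\For{$n=0,1,2,\dots$}
  \State $\bm{G}_{n}\gets\nabla(f\circ\Phi_{\bm{S}_{n}}^{-1})(\bm{V}_{n})$; stop if $\bm{G}_{n}=\bm{0}$
  \State $\widetilde{\bm{V}}_{n+1}\gets\bm{V}_{n}+\gamma_{n}\bm{D}_{n}$, \
         $\bm{U}_{n+1}\gets\Phi_{\bm{S}_{n}}^{-1}(\widetilde{\bm{V}}_{n+1})$
  \If{\eqref{eq:alarm} holds}
    \State $\bm{S}_{n+1}\gets\mathcal{C}(\bm{U}_{n+1})$, \
           $\bm{V}_{n+1}\gets\Phi_{\bm{S}_{n+1}}(\bm{U}_{n+1})$
           \Comment{Restart at $n+1$}
  \Else
    \State $\bm{S}_{n+1}\gets\bm{S}_{n}$, \ $\bm{V}_{n+1}\gets\widetilde{\bm{V}}_{n+1}$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We denote the set of {\it restart indices} by
\[
\mathcal{R}:=\{0\}\cup\{n+1\mid n\in\mathbb{N}_{0}\text{ and \eqref{eq:alarm} holds}\}.
\]

\section{Convergence of the adaptive localized Cayley parametrization}
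\subsection{A short proof for line-search methods of Armijo-type}
We first restate the hypothesis that Kume and Yamada place on the Euclidean algorithms.

\begin{definition}[{Type A algorithms~\cite[Definition~3.6]{KY23}}]\label{def:typeA}
An infinite run of Algorithm~\ref{alg:ALCP} {\it incorporates Type~A algorithms} if it has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\bm{D}_{n}=-\bm{G}_{n}$ for every $n\in\mathcal{R}$.
\item $\inprod{\bm{G}_{n}}{\bm{D}_{n}}<0$ whenever $\bm{G}_{n}\neq\bm{0}$.
\item There is a constant $c\in(0,1)$ such that
\[
(n\in\mathbb{N}_{0})\quad f(\bm{U}_{n+1})\leq f(\bm{U}_{n})+c\gamma_{n}\inprod{\bm{G}_{n}}{\bm{D}_{n}}.
\]
\item If $\mathcal{R}$ is finite and $(\bm{V}_{n})_{n\geq\max\mathcal{R}}$ is bounded, then
$\liminf_{n\to\infty}\|\bm{G}_{n}\|_{F}=0$.
\end{enumerate}
\end{definition}

\begin{remark}[Correspondence with the original notation]
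In~\cite{KY23}, the $l$th center point $\bm{S}_{[l]}$ is used on an interval $\mathcal{N}_{l}$ of indices.
Our $\bm{S}_{n}$ equals $\bm{S}_{[l]}$ for $n\in\mathcal{N}_{l}$, and
$\mathcal{R}=\{\min(\mathcal{N}_{l})\mid\mathcal{N}_{l}\neq\emptyset\}$.
Both branches of the algorithm maintain $\bm{U}_{n}=\Phi_{\bm{S}_{n}}^{-1}(\bm{V}_{n})$, so (c) is exactly the Armijo condition for $f\circ\Phi_{\bm{S}_{n}}^{-1}$ at $\bm{V}_{n}$.
As in the original proof, one constant $c$ serves all center points (see Example~\ref{ex:circle}).
\end{remark}

\begin{theorem}[{Kume and Yamada~\cite[Theorem~3.9]{KY23}}]\label{theorem:main}
Let $f:\mathbb{R}^{N\times p}\to\mathbb{R}$ be differentiable and let $T>0$.
Consider a run of Algorithm~\ref{alg:ALCP} in which $\bm{G}_{n}\neq\bm{0}$ for all $n\in\mathbb{N}_{0}$, and assume that
\begin{enumerate}[label=\upshape(\roman*)]
\item the run incorporates Type~A algorithms;
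\item $\underline{\gamma}:=\inf_{n\in\mathcal{R}}\gamma_{n}>0$.
\end{enumerate}
Then
\[
\liminf_{n\to\infty}\|\nabla(f\circ\Phi_{\bm{S}_{n}}^{-1})(\bm{V}_{n})\|_{F}=0.
\]
\end{theorem}

\begin{proof}
The sequence $(f(\bm{U}_{n}))_{n=0}^{\infty}$ decreases by (b) and (c), and it is bounded because $\St(p,N)$ is compact.
Hence $f(\bm{U}_{n})-f(\bm{U}_{n+1})\to0$.
By (a), (c) and (ii),
\begin{equation}\label{eq:restart}
(n\in\mathcal{R})\quad f(\bm{U}_{n})-f(\bm{U}_{n+1})\geq c\,\underline{\gamma}\,\|\bm{G}_{n}\|_{F}^{2}.
\end{equation}
Suppose that $\liminf_{n\to\infty}\|\bm{G}_{n}\|_{F}>0$.
Then the inequality in~\eqref{eq:restart} fails for all large $n$, so $\mathcal{R}$ is finite.
For $n>\max\mathcal{R}$, the matrix $\bm{V}_{n}=\widetilde{\bm{V}}_{n}\in Q_{N,p}$ did not trigger the alarm~\eqref{eq:alarm}, so all its entries lie in $[-T,T]$.
Thus $(\bm{V}_{n})_{n\geq\max\mathcal{R}}$ is bounded, and (d) contradicts the supposition.
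\end{proof}

\begin{remark}[Scope of the proof]
\mbox{}
\begin{enumerate}[label=(\arabic*)]
\item
The statement in~\cite{KY23} also assumes a common Lipschitz constant for the gradients $\nabla(f\circ\Phi_{\bm{S}}^{-1})$, $\bm{S}\in{\rm O}(N)$.
That assumption helps to verify (d) and (ii) for concrete algorithms.
Since (d) and (ii) are themselves hypotheses of the theorem, we have left it out.
Theorem~\ref{theorem:main} thus contains the original statement.
\item
The proof never uses the rule $\mathcal{C}$.
At a restart index $n$, any $\bm{S}_{n}\in{\rm O}(N)$ with $\bm{U}_{n}\notin E_{N,p}(\bm{S}_{n})$ may be chosen, however large this makes $\bm{V}_{n}$.
Likewise, \eqref{eq:alarm} may be replaced by any condition that holds everywhere outside a fixed bounded set.
\end{enumerate}
\end{remark}

The next example plays no part in the proof.
It shows that every proof must use (ii), (d), and the uniformity of $c$.

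\begin{example}[Runs on the unit circle]\label{ex:circle}
Let $(p,N)=(1,2)$ and $f(u_{1},u_{2}):=-u_{1}$, and write
$\bm{V}(b):=\left[\begin{smallmatrix}0&-b\\ b&0\end{smallmatrix}\right]$.
Then
\[
\Phi_{\bm{I}}^{-1}(\bm{V}(b))=\frac{1}{1+b^{2}}\begin{bmatrix}1-b^{2}\\-2b\end{bmatrix},
\qquad
h(b):=f(\Phi_{\bm{I}}^{-1}(\bm{V}(b)))=1-\frac{2}{1+b^{2}}.
\]
The gradient of $f\circ\Phi_{\bm{I}}^{-1}$ at $\bm{V}(b)$ is $\bm{V}(h'(b)/2)$, and $h'(b)=4b/(1+b^{2})^{2}$ lies in $[1/2,3]$ for $b\in[1/2,3/4]$.
When $|b|<1$, the rule $\mathcal{C}$ returns $\bm{I}$, so a restart leaves $\bm{V}(b)$ unchanged.

Put $r_{n}:=1/2+2^{-n-2}$, and let either $b_{n}:=r_{n}$ for all $n$ or $b_{n}:=(-1)^{n}r_{n}$ for all $n$.
Then $\bm{V}_{n}:=\bm{V}(b_{n})$ is a run with $\bm{D}_{n}=-\bm{G}_{n}$ and $\gamma_{n}=2(b_{n}-b_{n+1})/h'(b_{n})>0$.
It satisfies (a) and (b), yet $\|\bm{G}_{n}\|_{F}\geq1/(2\sqrt{2})$ for all $n$.
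\begin{enumerate}[label=(\arabic*)]
\item
Take $b_{n}=r_{n}$ and $T=1/4$.
The mean value theorem gives (c) with $c=1/6$, and (d) is vacuous because $\mathcal{R}=\mathbb{N}_{0}$.
Only (ii) fails.
\item
Take $b_{n}=r_{n}$ and $T=1$.
Now $\mathcal{R}=\{0\}$, so (ii) holds.
Only (d) fails.
\item
Take $b_{n}=(-1)^{n}r_{n}$ and $T=1/4$.
Then $\mathcal{R}=\mathbb{N}_{0}$ and $\gamma_{n}\geq2/3$, so (d) and (ii) hold.
The cost decreases strictly, so each step satisfies the Armijo condition with some $c_{n}\in(0,1)$.
The theorem would therefore be false if $c$ could change at each restart.
\end{enumerate}
\end{example}

\subsection{Similar arguments in earlier work}\label{sec:comparison}
\subsubsection{The original proof}
The proof in~\cite{KY23} is already elementary.
We retain from it the Armijo inequality at the restart indices and the use of (d) after the last restart.
Two observations remove the rest.
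\begin{enumerate}[label=(\arabic*)]
\item
{\it The coordinates need no estimate at a restart.}
The original proof invokes the bound $\|\bm{V}_{n}\|_{2}\leq\max\{1,T\}$ for all $n$~\cite[Lemma~3.3]{KY23}.
That lemma depends on a block-norm inequality, checked by an eigenvalue computation~\cite[(14)]{KY23}.
It also depends on the estimate $\|\Phi_{\mathcal{C}(\bm{U})}(\bm{U})\|_{2}\leq1$~\cite[Fact~2.2(b)]{KY23}, which is imported from~\cite{KY24a}.
However, boundedness is required only when $\mathcal{R}$ is finite, and finitely many terms cannot affect it.
\item
{\it Different restarts need not be compared.}
The original proof sums the decrements $f(\bm{U}_{n})-f(\bm{U}_{n+1})$ over $n\in\mathcal{R}$.
Because $\mathcal{R}$ has gaps, it regroups the sum, controls the sign of each gap term, and then passes to a convergent series.
We use only that the decrements tend to zero, and read~\eqref{eq:restart} at one index at a time.
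\end{enumerate}
The longer route does give two by-products that the theorem does not assert: the explicit bound $\max\{1,T\}$, and the square summability of the gradient norms over $\mathcal{R}$.

Kume and Yamada later published a convergence rate analysis of the ALCP strategy~\cite{KY24b}.
Its text was not available to us, so our comparison is with~\cite{KY23}, the only proof of Theorem~\ref{theorem:main} that we have seen.

\subsubsection{Spacer steps and chart restarts}
In a fixed Euclidean space, a monotone method inherits subsequential convergence from infinitely many suitable steepest descent steps; see~\cite{Zan69,LY08} and~\cite[Section~3.2]{NW06}.
For changing charts, Tian, Hu, Yao and Li~\cite[Theorem~3.7]{THYL26} study BFGS with Armijo--Wolfe steps.
They prove that the Riemannian gradients at the chart centers tend to zero if there are infinitely many restarts.
Like ours, their argument uses the fact that a fixed decrease of the cost can occur only finitely often.
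They obtain that decrease from the Wolfe curvature condition and uniform estimates on the charts, instead of assuming (ii).
Their result does not cover general Type~A algorithms or runs with finitely many restarts.
Our proof invokes none of these results.

\section{Conclusion}
We proved the convergence theorem for the ALCP strategy directly from its hypotheses.
If the gradients stayed away from zero, the convergence of the cost values would end the restarts, and the Euclidean guarantee~(d) would then apply.
The choice of center points matters for the speed and the cost of the algorithm, but this theorem needs no estimate on the Cayley transform.

\appendix
\section{Well-definedness of the algorithm}\label{appendix}
The statement of the theorem, both here and in~\cite{KY23}, presupposes that the maps in Section~\ref{sec:Cayley} are well defined.
This is known from~\cite{KY24a}; we include a direct check.

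For skew-symmetric $\bm{V}$, the matrix $\bm{I}+\bm{V}$ is invertible and commutes with its transpose $\bm{I}-\bm{V}$.
Hence $(\bm{I}-\bm{V})(\bm{I}+\bm{V})^{-1}$ is orthogonal, and the right-hand side of~\eqref{eq:Cayley} is a smooth map from $Q_{N,p}$ into $\St(p,N)$.

Given $\bm{U}\in\St(p,N)$, put $\bm{W}:=\bm{S}^{\TT}\bm{U}$ and
$\bm{K}:=\bm{I}_{p}+\bm{W}_{\rm up}=\bm{I}_{p}+\bm{S}_{\rm le}^{\TT}\bm{U}$.
A matrix $\bm{V}\in Q_{N,p}$ with blocks $\bm{A},\bm{B}$ is mapped to $\bm{U}$ exactly when
$(\bm{I}+\bm{V})\bm{W}=(\bm{I}-\bm{V})\bm{I}_{N\times p}$, that is, when
\[
\bm{A}\bm{K}-\bm{B}^{\TT}\bm{W}_{\rm lo}=2\bm{I}_{p}-\bm{K},
\qquad
\bm{B}\bm{K}=-\bm{W}_{\rm lo}.
\]
Suppose that these equations hold and $\bm{K}\bm{x}=\bm{0}$.
The second gives $\bm{W}_{\rm lo}\bm{x}=\bm{0}$, and the first then gives $\bm{x}=\bm{0}$, so $\bm{K}$ is invertible.
Conversely, suppose that $\bm{K}$ is invertible.
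Using $\bm{W}^{\TT}\bm{W}=\bm{I}_{p}$, we find the unique solution
\[
\bm{B}=-\bm{W}_{\rm lo}\bm{K}^{-1},
\qquad
\bm{A}=\bm{K}^{-\TT}(\bm{W}_{\rm up}^{\TT}-\bm{W}_{\rm up})\bm{K}^{-1},
\]
in which $\bm{A}$ is skew-symmetric.
Thus~\eqref{eq:Cayley} is a bijection onto $\St(p,N)\setminus E_{N,p}(\bm{S})$.

Finally, for $\bm{S}=\mathcal{C}(\bm{U})$, the matrix
$\bm{K}=\bm{I}_{p}+\bm{Q}_{2}\bm{\Sigma}\bm{Q}_{2}^{\TT}$
is positive definite, so $\Phi_{\mathcal{C}(\bm{U})}(\bm{U})$ is defined.

\end{document}
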